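\documentclass[letterpaper]{article}

\usepackage[letterpaper]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cD}{{\mathcal{D}}}
\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\cG}{{\mathcal{G}}}
\newcommand{\cN}{{\mathcal{N}}}
\newcommand{\cU}{{\mathcal{U}}}
\newcommand{\cV}{{\mathcal{V}}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Dimension-Free Two-Sided Bounds on Guaranteed Reachability for Systems with Unknown Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that all we know about a control system $\dot x=f(x)+G(x)u$, $\|u\|\leq 1$, are the values of $f$ and $G$ at the initial state and their Lipschitz bounds $L_f$ and $L_G$. The guaranteed reachability set (GRS) consists of the states that every system consistent with this knowledge can reach within a given time. Existing methods underapproximate the GRS by following velocities common to all consistent systems, with no general bound on what they miss. We show that, if $L_f>0$, the GRS lies between a convex set, determined by one optimal control problem with known dynamics, and the dilation of that set by $\sqrt2(1+L_G/L_f)$. The result holds in every dimension, for every time horizon, and for all initial dynamics, including underactuated ones. For a fully actuated system with zero initial drift, and any ratio of the Lipschitz bounds, the GRS is within a factor of $2$ of an explicit ellipsoid. This ellipsoid can be arbitrarily larger than the set obtained from guaranteed velocities. For the same class of systems, we give a causal controller that approaches, at an exponential rate, any target in the interior of the ellipsoid scaled by $1/4$. A sharp radius divides these targets. Inside it, the worst-case time needed for accuracy $\varepsilon$ is bounded as $\varepsilon\to0$. Outside it, that time is of order $\log(1/\varepsilon)$, and no causal controller can guarantee exact arrival.
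\end{abstract}

\section{Introduction}

An aircraft has been damaged in flight, and its model is no longer valid. The flight computer can measure how the aircraft responds to its inputs now, and physical considerations limit how quickly that response can change. From this information it must produce a list of airports that are certainly within reach. Such a list should be correct, but it should also be nearly complete: an overly cautious computation may reject every airport even though one of them is certainly reachable.

\citet{Orn19} formalized this question through the \textit{guaranteed reachability set (GRS)}, the intersection of the reachable sets of all systems that have given local dynamics at one state and satisfy given Lipschitz bounds. That paper underapproximates the GRS by using only \textit{guaranteed velocities}, those available to all such systems at once. It leaves the quality of the underapproximation open. Later work enlarged the underapproximation, but did not determine how large the GRS actually is.

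The primary contribution of this paper is to determine the GRS up to a factor that depends on neither the dimension, nor the time horizon, nor the local dynamics. Let $R^\cG(T)$ be the set of states guaranteed to be reachable within time $T$. Let $L_f$ and $L_G$ be the Lipschitz bounds on the drift and on the input matrix, and let $L=L_f+L_G$. We construct a convex set $K_L(T)$ such that, whenever $L_f>0$,
\begin{equation}
\label{intro}
K_L(T)\subseteq R^\cG(T)\subseteq \frac{1+L_G/L_f}{\cos\left(\min\{L_fT/2,\,\pi/4\}\right)}\,K_L(T)\textrm{.}
\end{equation}
If the two Lipschitz bounds are equal, the factor is at most $2\sqrt2$. If only the drift is unknown, it is at most $\sqrt2$ and tends to $1$ as $L_fT\to0$.

For fully actuated systems with zero initial drift, we remove the dependence on $L_G/L_f$ and obtain a closed form. Let $\sigma_1\geq\cdots\geq\sigma_n$ be the singular values of the initial input matrix and $\tau=\min\{T,1/L\}$. The GRS lies between one half and twice the ellipsoid with semi-axes
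$$\min\left\{\sigma_i\tau,\ \sqrt{\sigma_i\sigma_n\tau/L}\right\}\textrm{,}\qquad i=1,\ldots,n\textrm{.}$$
For $L_f>0$, guaranteed velocities never lead farther than $\sigma_n/L$ from the initial state. Over long horizons they therefore fall short by a factor of order $\sqrt{\sigma_1/\sigma_n}$.

Finally, for the same class of systems, we ask whether the additional states can be reached by a controller that is not told the dynamics. Every state in a fixed fraction of the GRS can be approached exponentially fast. For targets farther than $\sigma_n/L_G$ from the initial state, no controller does better than an exponential rate. In particular, there are states that every consistent system can reach, but that no single causal controller reaches for all of them.

Section~\ref{motiv} discusses earlier work and the main ideas, and Section~\ref{probst} states the problems. Sections~\ref{under} and~\ref{over} prove the two inclusions in \eqref{intro}. Section~\ref{closed} derives the ellipsoid, and Section~\ref{online} treats online control. Section~\ref{exa} gives two examples, and Section~\ref{conc} lists what remains open.

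\textbf{Notation.} We use the Euclidean norm for vectors and the induced norm for matrices. We write $\BB^n(x;r)$ for a closed ball, $e_i$ for a coordinate vector, and $s_+$ for $\max\{s,0\}$. For $x\in\RR^n$, we let $x'=(x_1,\ldots,x_{n-1})$. Inputs are measurable, and differential relations are understood to hold almost everywhere.

\section{Motivation and Overview}
\label{motiv}

\citet{Orn19} inscribes a ball in the set of guaranteed velocities at each state. \citet{ShaOrn23} inscribe larger sets and allow underactuated systems whose dynamics have a fixed range. \citet{ShaOrn22} use ellipsoids, and \citet{ShaOrn24} extend the method to Riemannian manifolds. \citet{Menetal24} design a learning controller that brings the unknown system near states certified in this way. All these certificates rest on one trajectory that every consistent system can follow. To our knowledge, the only previous comparison with the GRS itself is a one-dimensional example of \citet{Orn19}.

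The definition of the GRS, however, lets each system use its own trajectory. To see what this freedom is worth, consider a planar system with a strong actuator of gain $\sigma_1$ and a weak one of gain $\sigma_2$. Traveling a distance $r$ in the strong direction takes time about $r/\sigma_1$. During that time, the unknown part of the dynamics displaces the system by at most about $Lr^2/\sigma_1$. Once $r>\sigma_2/L$, the weak actuator may be unable to cancel this disturbance as it occurs. It can still cancel it \textit{in advance}, by moving sideways while the system is near the initial state. Offsets of order $\sigma_2/L$ are available there, which suggests that $r$ can be of order $\sqrt{\sigma_1\sigma_2}/L$.

Our underapproximation makes this reasoning general. Along any trajectory, a consistent system behaves as a linear time-varying system whose state matrix has norm at most $L$. A fixed point argument then shows that a state reachable by all such linear systems belongs to the GRS. Both ingredients are classical. The first is known as global linearization \citep{Boyetal94}. The second has long been used to prove controllability of nonlinear systems; see \citet{DavKun70} and the survey of \citet{Kla00}.

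The main new point is the converse. A time-varying linear system can adapt its behavior to the time remaining, whereas a consistent system is autonomous. We show that the autonomous drifts $f(0)-L_f\|x\|d$, with $d$ a fixed unit vector, nonetheless exclude every state that is excluded by linear systems with state matrices of norm at most $L_f/\sqrt2$.

Our controller finds the required offset by repeated trials, in the spirit of iterative learning control \citep{Arietal84}. Between trials it uses the unit-vector feedback of \citet{Gut79}, and for the final approach the continuous version due to \citet{CorLei81}. The matching lower bound adapts the resisting-oracle technique of \citet{NemYud83}: we construct systems in which each flight to the target reveals only one value of an unknown scalar function.

\section{Problem Statement}
\label{probst}

We consider the system
\begin{equation}
\label{consys}
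\dot x=f(x)+G(x)u\textrm{,}\qquad x(0)=0\textrm{,}\qquad u\in\cU=\BB^m(0;1)\textrm{,}
\end{equation}
with $x\in\RR^n$. The known data are $a=f(0)$, $B=G(0)\in\RR^{n\times m}$, and global Lipschitz bounds $L_f,L_G\geq0$ for $f$ and $G$. We assume $L=L_f+L_G>0$. A pair $(\hat f,\hat G)$ with these initial values and Lipschitz bounds is \textit{consistent}, and $\cD_{con}$ denotes the set of consistent pairs. For $T>0$, let $R^{\hat f,\hat G}(T)$ be the set of states that such a system can reach at some time $t\leq T$.

\begin{problem}
\label{pro1}
Find comparable under- and overapproximations of
$$R^\cG(T)=\bigcap_{(\hat f,\hat G)\in\cD_{con}}R^{\hat f,\hat G}(T)\textrm{.}$$
\end{problem}

This is the definition of \citet{ShaOrn23}. The original definition of \citet{Orn19} requires arrival exactly at time $T$, and we denote that set by $R^\cG_=(T)$. If $0\in a+B\cU$, every consistent system can wait at the origin, so the two sets coincide.

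The input that reaches a state in $R^\cG(T)$ may depend on the unknown dynamics. A \textit{controller}, in contrast, is a rule that determines the input on each interval $[0,t]$ from the trajectory on $[0,t]$. We require that, for every consistent system, the closed loop have exactly one solution on each such interval.

\begin{problem}
\label{pro2}
For a target $y$ and an accuracy $\varepsilon>0$, estimate
$$T_\varepsilon(y)=\inf_{\textrm{controllers}}\ \sup_{(\hat f,\hat G)\in\cD_{con}}\ \inf\{t\geq0~|~\|x(t)-y\|\leq\varepsilon\}\textrm{,}$$
where $x$ is the closed-loop trajectory.
\end{problem}

Sections~\ref{under} and~\ref{over} place no restriction on $a$ or $B$. Sections~\ref{closed} and~\ref{online} use the following assumption.

\begin{assumption}
\label{ass}
The initial drift is $a=0$, and $B$ is an invertible $n\times n$ matrix.
\end{assumption}

\section{Underapproximation}
\label{under}

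The support functions of $a+B\cU$ and of its convex hull with the origin are, respectively,
$$h_=(p)=p^Ta+\|B^Tp\|\qquad\textrm{and}\qquad h(p)=(h_=(p))_+\textrm{.}$$
For $\ell>0$, an \textit{$\ell$-costate} is an absolutely continuous function $p:[0,T]\to\RR^n\setminus\{0\}$ with $\|\dot p\|\leq\ell\|p\|$. We define
\begin{equation}
\label{defK}
K_\ell(T)=\left\{y\in\RR^n~\Big|~p(T)^Ty\leq\int_0^Th(p(t))\,dt\ \textrm{ for every $\ell$-costate $p$}\right\}\textrm{,}
\end{equation}
and define $K^=_\ell(T)$ in the same way with $h_=$ in place of $h$.

Equivalently, $K_\ell(T)$ is the intersection of the half-spaces $\{y~|~q^Ty\leq J(T,q)\}$ over unit vectors $q$, where
$$J(T,q)=\inf\left\{\int_0^Th(z(s))\,ds~\Big|~z(0)=q\textrm{, }\ \dot z=\ell\|z\|w\textrm{, }\ \|w\|\leq1\right\}\textrm{.}$$
This is the value function of a fully known optimal control problem, with Hamilton-Jacobi equation $J_t+\ell\|q\|\|J_q\|=h(q)$, $J(0,\cdot)=0$. Since $J$ is positively homogeneous in $q$, it only needs to be computed on the unit sphere.

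\begin{lemma}
\label{basic}
Set $K_\ell(T)$ is compact and convex, contains $0$, and is nondecreasing in $T$. If $\ell\leq L$, then $K_\ell(T)\subseteq(L/\ell)K_L(T)$.
\end{lemma}
\begin{proof}
The set is an intersection of closed half-spaces containing $0$, and constant costates show that it is bounded. Monotonicity follows from $h\geq0$ by restricting a costate to a final subinterval. If $p$ is an $L$-costate, then $\tilde p(t)=p(T-\ell(T-t)/L)$ is an $\ell$-costate with the same final value, and $\int_0^Th(\tilde p)\,dt\leq(L/\ell)\int_0^Th(p)\,dt$. The last claim follows.
\end{proof}

We will use the Kakutani-Fan-Glicksberg theorem \citep{Gli52}: a set-valued map from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

\begin{theorem}
\label{inner}
For all $a$, $B$, and $T>0$, we have $K_L(T)\subseteq R^\cG(T)$ and $K^=_L(T)\subseteq R^\cG_=(T)$.
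\end{theorem}
\begin{proof}
Fix $y\in K_L(T)$ and $(\hat f,\hat G)\in\cD_{con}$. Let $\cA$ be the set of measurable $A:[0,T]\to\RR^{n\times n}$ with $\|A\|\leq L$. Let $\cN$ be the set of measurable $\nu=(\lambda,v):[0,T]\to\RR\times\RR^m$ with $\|v\|\leq\lambda\leq1$. Both sets are convex, and both are compact and metrizable in the weak topology of $L^2$. Let $x_{A,\nu}$ solve
$$\dot x=Ax+\lambda a+Bv\textrm{,}\qquad x(0)=0\textrm{.}$$
If $(A_k,\nu_k)\to(A,\nu)$ weakly, then $x_{A_k,\nu_k}\to x_{A,\nu}$ uniformly. Indeed, these functions are uniformly bounded and uniformly Lipschitz, and every uniform limit of a subsequence satisfies the integral equation for $x_{A,\nu}$.

Define $\Phi(A,\nu)$ as the set of pairs $(\tilde A,\tilde\nu)\in\cA\times\cN$ such that, with $x=x_{A,\nu}$,
\begin{equation}
\label{fixed}
\tilde Ax=\lambda(\hat f(x)-a)+(\hat G(x)-B)v\qquad\textrm{and}\qquad x_{A,\tilde\nu}(T)=y\textrm{.}
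\end{equation}
The conditions are affine in $(\tilde A,\tilde\nu)$, so $\Phi$ has convex values. Both conditions pass to weak limits by the uniform convergence just shown, so $\Phi$ has a closed graph.

We next show that $\Phi(A,\nu)$ is nonempty. The right-hand side $w$ of the first equation in \eqref{fixed} satisfies $\|w\|\leq L\|x\|$. We can thus take $\tilde A=wx^T/\|x\|^2$ where $x\neq0$, and $\tilde A=0$ elsewhere. For the second equation, note that $\{x_{A,\tilde\nu}(T)~|~\tilde\nu\in\cN\}$ is compact and convex. Given $q\neq0$, the solution of $\dot p=-A^Tp$, $p(T)=q$, is an $L$-costate, and
$$\max_{\tilde\nu\in\cN}q^Tx_{A,\tilde\nu}(T)=\max_{\tilde\nu\in\cN}\int_0^Tp^T(\tilde\lambda a+B\tilde v)\,dt=\int_0^Th(p)\,dt\geq q^Ty\textrm{.}$$
Hence no hyperplane strictly separates $y$ from that set, so $y$ belongs to it.

Map $\Phi$ therefore has a fixed point $(A,\nu)$. By \eqref{fixed}, $x=x_{A,\nu}$ satisfies
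\begin{equation}
\label{slowed}
\dot x=\lambda\hat f(x)+\hat G(x)v\textrm{,}\qquad x(0)=0\textrm{,}
\end{equation}
and $x(T)=y$. It remains to remove $\lambda$ by a change of time. Take Borel representatives of $\lambda$ and $v$, and let $\theta(t)=\int_0^t\lambda$. For $s\in[0,\theta(T)]$, let $u(s)\in\cU$ be the value of $v/\lambda$ at time $\min\theta^{-1}(s)$, with $0/0=0$. Whenever $\dot\theta(t)>0$, we have $t=\min\theta^{-1}(\theta(t))$. Hence $\lambda(t)u(\theta(t))=v(t)$ almost everywhere. If $\xi$ is the trajectory of $(\hat f,\hat G)$ under $u$, then $\xi\circ\theta$ solves \eqref{slowed}. By uniqueness, $\xi(\theta(T))=y$, and $\theta(T)\leq T$.

The second inclusion follows from the same argument with $\lambda$ fixed to $1$.
\end{proof}

Let us compare Theorem~\ref{inner} with the use of guaranteed velocities. Define
$$\cV^\cG_x=\bigcap_{(\hat f,\hat G)\in\cD_{con}}\left(\hat f(x)+\hat G(x)\cU\right)\qquad\textrm{and}\qquad\sigma_n=\min_{\|p\|=1}\|B^Tp\|\textrm{.}$$

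\begin{proposition}
\label{gv}
Let $L_f>0$. Then $\cV^\cG_x=\emptyset$ for $\|x\|>\sigma_n/L$. Every state reached within time $T$ by a solution of $\dot x\in\cV^\cG_x$, $x(0)=0$, lies in $K_L(T)\cap\BB^n(0;\sigma_n/L)$.
\end{proposition}
\begin{proof}
Let $v\in\cV^\cG_x$ and $\|p\|=1$. Choose a unit vector $w$ with $B^Tp=\|B^Tp\|w$. The consistent pair $\hat f(z)=a-L_f\|z\|p$, $\hat G(z)=B-\min\{L_G\|z\|,\|B^Tp\|\}pw^T$ gives
$$p^T(v-a)\leq(\|B^Tp\|-L_G\|x\|)_+-L_f\|x\|\textrm{.}$$
If $x\neq0$, adding this inequality for $p$ and $-p$ shows that the first term on the right is positive. Thus, for every $x$,
\begin{equation}
\label{gvineq}
p^Tv+L\|x\|\leq h_=(p)\textrm{.}
\end{equation}
Adding \eqref{gvineq} for $p$ and $-p$ yields $L\|x\|\leq\sigma_n$.

Now let $x$ solve the inclusion on $[0,t_1]$, $t_1\leq T$, and let $p(\cdot)$ be an $L$-costate. By \eqref{gvineq}, the derivative of $p(t+T-t_1)^Tx(t)$ is at most $h(p(t+T-t_1))$. Integration gives $x(t_1)\in K_L(T)$.
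\end{proof}

\section{Overapproximation}
\label{over}

We now bound how much of the GRS can lie outside $K_L(T)$. The following consistent systems have a drift that pushes in one fixed direction as strongly as the Lipschitz bound allows.

\begin{lemma}
\label{barrier}
Let $d$ be a unit vector, $\hat f(x)=a-L_f\|x\|d$, and $\hat G(x)=B$. Suppose that this system reaches $y$ at time $t_1$. If $q:[0,t_1]\to\RR^n$ is absolutely continuous and $\|\dot q\|\leq L_f\,q^Td$, then
$$q(0)^Ty\leq\int_0^{t_1}h_=(q(s))\,ds\textrm{.}$$
\end{lemma}
\begin{proof}
With $q$ and $\dot q$ evaluated at $t_1-t$,
$$\frac{d}{dt}\left(q^Tx(t)\right)\leq\|\dot q\|\|x\|+h_=(q)-L_f\|x\|\,q^Td\leq h_=(q)\textrm{.}$$
The claim follows by integration.
\end{proof}

Lemma~\ref{barrier} applies only to costates that stay at an acute angle to $d$. Over a long horizon, a general costate may turn many times. We will replace it by costates that turn by at most a right angle and, on average, give an inequality at least as strong.

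\begin{theorem}
\label{main}
Let $L_f>0$ and $T>0$, and set $\ell=L_f\cos(\min\{L_fT/2,\pi/4\})$. For all $a$ and $B$,
$$K_L(T)\subseteq R^\cG(T)\subseteq K_\ell(T)\subseteq\frac{L}{\ell}K_L(T)\textrm{,}\qquad\textrm{where}\quad\frac{L}{\ell}\leq\sqrt2\left(1+\frac{L_G}{L_f}\right)\textrm{.}$$
If $L_fT\leq\pi/2$, then also $K^=_L(T)\subseteq R^\cG_=(T)\subseteq K^=_\ell(T)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{inner} and Lemma~\ref{basic}, only the inclusions in $K_\ell(T)$ and $K^=_\ell(T)$ remain. Let $y\in R^\cG(T)$, let $p$ be an $\ell$-costate, and set $q(s)=p(T-s)$. The curve $q/\|q\|$ has speed at most $\ell$. Hence the angle between $q(s_1)$ and $q(s_2)$ is at most $\ell|s_1-s_2|$.

First suppose that $\ell T\leq\pi/2$, and let $d$ be the direction of $q(T/2)$. The angle between $q(s)$ and $d$ is at most $\ell T/2\leq\min\{L_fT/2,\pi/4\}$. Thus $L_f\,q^Td\geq\ell\|q\|\geq\|\dot q\|$. The system in Lemma~\ref{barrier} reaches $y$ at some time $t_1\leq T$, so
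$$p(T)^Ty\leq\int_0^{t_1}h_=(q)\,ds\leq\int_0^Th(p)\,dt\textrm{.}$$
If $y\in R^\cG_=(T)$, we may take $t_1=T$. This proves the last claim of the theorem.

Now suppose that $\ell T>\pi/2$. Then $L_f=\sqrt2\ell$. Let $S=\pi/(2\ell)<T$, and let $d$ be the direction of $q(S/2)$. For $s\in[0,S]$,
\begin{equation}
\label{angle}
L_f\,q(s)^Td\geq\sqrt2\,\ell\cos(\ell s-\pi/4)\|q(s)\|=\ell\kappa(s)\|q(s)\|\textrm{,}
\end{equation}
where $\kappa(s)=\cos(\ell s)+\sin(\ell s)\geq1$. Let $\theta(s)=\int_0^s1/\kappa$. For a fixed $s_0\in[0,S]$, define $\tilde q:[0,+\infty)\to\RR^n$ by
\begin{align*}
\tilde q(\theta(s))&=q(s)&&\textrm{for }0\leq s\leq s_0\textrm{,}\\
\tilde q(\theta(s_0)+t)&=e^{-\ell\kappa(s_0)t}q(s_0)&&\textrm{for }t\geq0\textrm{.}
\end{align*}
By \eqref{angle}, $\tilde q$ satisfies the condition of Lemma~\ref{barrier} on both pieces. Since $h_=\leq h$ and $h\geq0$, the lemma gives
$$p(T)^Ty\leq\int_0^\infty h(\tilde q)\,dt=\int_0^{s_0}\frac{h(q(s))}{\kappa(s)}\,ds+\frac{h(q(s_0))}{\ell\kappa(s_0)}\textrm{.}$$
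We average this inequality over $s_0\in[0,S]$ with the probability density $\ell\sin(\ell s_0)$. Since $\int_s^S\ell\sin(\ell s_0)\,ds_0=\cos(\ell s)$, we obtain
$$p(T)^Ty\leq\int_0^S\frac{\cos(\ell s)+\sin(\ell s)}{\kappa(s)}\,h(q(s))\,ds=\int_0^Sh(q)\,ds\leq\int_0^Th(p)\,dt\textrm{.}$$
Hence $y\in K_\ell(T)$.
\end{proof}

\begin{remark}
\label{ratio}
For the set $K_L(T)$, linear growth of the factor in $L_G/L_f$ is unavoidable. Take $n=m=1$ and $a=B=1$. The zero input shows that $R^\cG(T)$ contains $[0,(1-e^{-L_fT})/L_f]$. The costate $e^{-L(T-t)}$ shows that $K_L(T)\subseteq(-\infty,2/L]$. No factor smaller than $(1+L_G/L_f)/2$ is therefore valid for all $T$.
\end{remark}

\section{A Closed Form}
\label{closed}

Let Assumption~\ref{ass} hold. Orthogonal changes of the state and input coordinates preserve $\cU$ and the Lipschitz bounds. We may thus take $B=\Sigma=\diag(\sigma_1,\ldots,\sigma_n)$ with $\sigma_1\geq\cdots\geq\sigma_n>0$, so that $h(p)=\|\Sigma p\|$. Define
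$$\tau=\min\{T,1/L\}\textrm{,}\qquad r_i(T)=\min\left\{\sigma_i\tau,\sqrt{\sigma_i\sigma_n\tau/L}\right\}\textrm{,}$$
$$\cE(T)=\left\{y\in\RR^n~\Big|~\sum_{i=1}^n\frac{y_i^2}{r_i(T)^2}\leq1\right\}\textrm{.}$$
Note that $r_n(T)=\sigma_n\tau$. For $T\geq1/L$, the ellipsoid has semi-axes $\sqrt{\sigma_i\sigma_n}/L$, and we denote it by $\cE_\infty$.

We first give a test for a growing family of ellipsoids to stay within $K_L$. It is analogous to the internal approximations of \citet{KurVar00} for known linear systems.

\begin{lemma}
\label{tube}
Let $P(t)=\diag(\rho_1(t),\ldots,\rho_n(t))$ be Lipschitz, with $P(0)=0$ and $\rho_i\geq\rho_n>0$ for $t>0$. Suppose that there is a function $\theta:[0,T]\to[0,1]$ such that, for all $i$,
$$L\rho_i^2\leq\theta\sigma_i\rho_n\qquad\textrm{and}\qquad\dot\rho_i\leq(1-\theta)\sigma_i\textrm{.}$$
Then $P(T)\BB^n(0;1)\subseteq K_L(T)$.
\end{lemma}
\begin{proof}
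Let $p$ be an $L$-costate. The Cauchy-Schwarz inequality gives $p^TP\dot Pp\leq(1-\theta)\|Pp\|\|\Sigma p\|$ and
$$\dot p^TP^2p\leq L\|p\|\|P^2p\|\leq\theta\rho_n\|p\|\|\Sigma p\|\leq\theta\|Pp\|\|\Sigma p\|\textrm{.}$$
Hence the derivative of $\|Pp\|$ is at most $\|\Sigma p\|=h(p)$. Thus $\|P(T)p(T)\|\leq\int_0^Th(p)\,dt$, which is the claim.
\end{proof}

\begin{theorem}
\label{ell}
Under Assumption~\ref{ass}, for all $T>0$ and all $L_f,L_G\geq0$ with $L>0$,
$$\tfrac12\cE(T)\subseteq K_L(T)\subseteq R^\cG(T)\subseteq2\cE(T)\textrm{.}$$
Additionally, $(1-e^{-LT})\cE_\infty\subseteq K_L(T)$.
\end{theorem}
\begin{proof}
Each $r_i(t)$ is concave, vanishes at $0$, and satisfies $r_i(t)\leq\sigma_it$. Hence $\dot r_i\leq\sigma_i$. Also, $Lr_i^2\leq\sigma_ir_n$. Lemma~\ref{tube} with $\rho_i=r_i/2$ and $\theta=1/2$ gives the first inclusion. The same lemma with $\theta(t)=1-e^{-Lt}$ and $\rho_i=\theta\sqrt{\sigma_i\sigma_n}/L$ gives the additional claim. The second inclusion is Theorem~\ref{inner}.

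For the third inclusion, let $k=L/\sqrt2$ and define
$$z(x)=\left(kx',\ \min\{k\|x\|,\sigma_n\}\right)\textrm{,}\qquad\psi(x)=x_n+\frac k2\sum_{i<n}\frac{x_i^2}{\sigma_i}\textrm{.}$$
Map $z$ is $L$-Lipschitz and $z(0)=0$. The pair
$$\hat f(x)=-L_f\|x\|e_n\textrm{,}\qquad\hat G(x)=\Sigma-\frac{L_G}{L}e_nz(x)^T$$
is therefore consistent. We have $e_n^T\nabla\psi=1$ and $\Sigma\nabla\psi=z+(\sigma_n-k\|x\|)_+e_n$. Along any trajectory of this system,
$$\dot\psi\leq-L_f\|x\|+\left\|\frac{L_f}{L}z(x)+(\sigma_n-k\|x\|)_+e_n\right\|\leq(\sigma_n-k\|x\|)_+\textrm{.}$$
Thus $\psi$ grows at a rate of at most $\sigma_n$, and does not grow outside the ball of radius $\rho=\sigma_n/k$. In that ball, $\psi(x)\leq x_n+(\rho^2-x_n^2)/(2\rho)\leq\rho$. Consequently, $\psi(y)\leq\sigma_n\min\{T,1/k\}$ for every $y\in R^\cG(T)$.

The GRS is symmetric under a change of sign of $y_n$, so the same bound holds with $|y_n|$ in place of $y_n$. In particular, $|y_n|\leq\sigma_n/k$, and so $ky_n^2/(2\sigma_n)\leq|y_n|$. We obtain
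\begin{equation}
\label{quad}
\sum_{i=1}^n\frac{y_i^2}{\sigma_i\sigma_n}\leq\frac2k\min\{T,1/k\}\textrm{.}
\end{equation}
If $T\geq1/L$, then \eqref{quad} gives $\sum_iy_i^2/r_i^2\leq2L^2/k^2=4$. If $T<1/L$, we also use the consistent system $\dot x=\Sigma u$, which gives $\|\Sigma^{-1}y\|\leq T$. Then
$$\sum_i\frac{y_i^2}{r_i^2}\leq\frac{\|\Sigma^{-1}y\|^2}{T^2}+\frac LT\sum_i\frac{y_i^2}{\sigma_i\sigma_n}\leq1+2\sqrt2<4\textrm{.}$$
In both cases $y\in2\cE(T)$.
\end{proof}

\citet{Orn19} observed that a ball approximates $\cV^\cG_x$ poorly when $B$ is ill-conditioned. Theorem~\ref{ell} shows that even an exact computation of $\cV^\cG_x$ would not recover the GRS. For $L_f>0$, guaranteed velocities are confined to the ball inscribed in $\cE_\infty$, while every interior point of $\cE_\infty$ is guaranteed to be reachable eventually. The volumes of these two sets differ by the factor $\prod_i\sqrt{\sigma_i/\sigma_n}$.

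\begin{remark}
The same ellipsoid describes systems whose drift is weaker than their actuation. If $B$ is invertible and $\beta=\|B^{-1}a\|<1$, then $(1-\beta)\|B^Tp\|\leq h(p)\leq(1+\beta)\|B^Tp\|$. For $L_f>0$, definition \eqref{defK} and Theorems~\ref{main} and~\ref{ell} give
$$\frac{1-\beta}{2}\,\cE(T)\subseteq R^\cG(T)\subseteq2\sqrt2(1+\beta)\left(1+\frac{L_G}{L_f}\right)\cE(T)\textrm{.}$$
\end{remark}

\section{Reaching the Target Online}
\label{online}

We keep Assumption~\ref{ass} and turn to Problem~\ref{pro2}. The controller will repeatedly use one open-loop maneuver, chosen to be short and to accumulate little error. Set $\Delta=\sigma_n\tau/32$.

\begin{lemma}
\label{dash}
Let $\eta=(\sum_iy_i^2/r_i(T)^2)^{1/2}$ satisfy $0<\eta<1/4$. There exist $t^*\leq\tau/4$ and an input $u^*$ on $[0,t^*]$, with $\|u^*\|=4\eta$, such that $\gamma(t)=\Sigma\int_0^tu^*$ satisfies $\gamma(t^*)=y$ and $L\int_0^{t^*}\|\gamma\|\,dt\leq\Delta$.
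\end{lemma}
\begin{proof}
Let $\omega=\sigma_n/(L\tau)$ and $\omega_i=\max\{\sigma_i,\omega\}$. Then $r_i^2=\tau^2\sigma_i^2\omega/\omega_i$, so $\sum_i\omega_iy_i^2/\sigma_i^2=\omega\tau^2\eta^2$. For $s\leq0$, let $\xi_i(s)=e^{\omega_is}y_i$ and $\varphi(s)=\|\Sigma^{-1}\dot\xi(s)\|$. Since $\omega_i\geq\sigma_i$, we have $\|\xi\|\leq\varphi$. Direct integration gives
$$\int_{-\infty}^0\varphi^2\,ds=\frac{\omega\tau^2\eta^2}{2}\textrm{,}\qquad\int_{-\infty}^0e^{-\omega s}\varphi^2\,ds=\sum_i\frac{\omega_i^2y_i^2}{\sigma_i^2(2\omega_i-\omega)}\leq\omega\tau^2\eta^2\textrm{.}$$
By the second relation and the Cauchy-Schwarz inequality, $\int_{-\infty}^0\varphi\,ds\leq\tau\eta$.

Let $\gamma$ be the curve $\xi$ reparametrized by $dt=\varphi\,ds/(4\eta)$, and let $u^*=\Sigma^{-1}\dot\gamma$. Then $\|u^*\|=4\eta$ and $t^*\leq\tau/4$. Finally,
$$L\int_0^{t^*}\|\gamma\|\,dt\leq\frac{L}{4\eta}\int_{-\infty}^0\varphi^2\,ds=\frac{\sigma_n\tau\eta}{8}\leq\Delta\textrm{,}$$
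as required.
\end{proof}

\begin{theorem}
\label{upper}
Let Assumption~\ref{ass} hold, and let $y$ be in the interior of $\frac14\cE(T)$.
\begin{enumerate}[(i)]
\item There is a controller under which, for every $j\geq1$, every consistent system passes within $3^{-j}\sigma_nT$ of $y$ by time $jT$.
\item If also $L_G\|y\|<\sigma_n$, then $\sup_{\varepsilon>0}T_\varepsilon(y)<+\infty$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{ell}, these targets include all of $cR^\cG(T)$ for any $0<c<1/8$.

\begin{proof}
The case $y=0$ is trivial. Otherwise, take $u^*$ from Lemma~\ref{dash}, and let $F(z)$ be the state to which $u^*$ takes the true system from $z$. Starting with $z_1=0$, round $j$ consists of three steps.
\begin{enumerate}[(a)]
\item From $z_j$, apply $u^*$. Observe $w_j=F(z_j)-y$ and set $z_{j+1}=z_j-w_j$.
\item Apply the reversed input $t\mapsto-u^*(t^*-t)$.
\item Apply $u=(z_{j+1}-x)/\|z_{j+1}-x\|$ until $x=z_{j+1}$.
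\end{enumerate}

For each $u\in\cU$, the true velocity is $L$-Lipschitz in $x$ and differs from $\Sigma u$ by at most $L\|x\|$. Since $Lt^*\leq1/4$, Gr\"onwall's inequality shows that $\|w_1\|\leq e^{1/4}\Delta<4\Delta/3$. It also shows that $z\mapsto F(z)-z$ has Lipschitz constant at most $e^{1/4}-1<1/3$. Now
$$w_{j+1}=(F(z_{j+1})-z_{j+1})-(F(z_j)-z_j)\textrm{,}$$
so $\|w_{j+1}\|\leq\|w_j\|/3$. Hence $\|w_j\|\leq4\Delta\,3^{-j}$ and $\|z_j\|\leq2\Delta$ for all $j$.

In steps (a) and (b), we compare the trajectory with $\gamma$ traversed forward and then backward. By Gr\"onwall's inequality, step (b) ends with $\|x\|\leq e^{1/2}(2\Delta+2\Delta)<7\Delta$. Step (c) thus starts with $\|x-z_{j+1}\|<9\Delta$. As long as this bound holds, $\|x\|\leq11\Delta$ and
$$\frac{d}{dt}\|x-z_{j+1}\|\leq-\sigma_n+11L\Delta\leq-\frac{21}{32}\sigma_n\textrm{.}$$
Step (c) therefore ends within time $3\tau/7$. Each round lasts less than $\tau\leq T$, which proves (i).

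For (ii), let $\mu=\sigma_n-L_G\|y\|>0$ and $\alpha=1-4\eta>0$. Let $x^j:[0,t^*]\to\RR^n$ be the trajectory recorded in step (a) of round $j$. These trajectories have bounded speed and satisfy $x^j(t^*)\to y$, both uniformly over consistent systems. We can thus choose $\delta\in(0,t^*]$, then $\rho>0$, and then $j$, all independent of the system, such that
\begin{itemize}
\item $L_G\|x\|\leq\sigma_n-\mu/2$ for all $x$ within distance $\rho$ of $x^j([t^*-\delta,t^*])$,
\item $\rho(L+1/\delta)<\alpha\mu/2$ and $\|w_j\|\leq\rho/2$.
\end{itemize}
Let $\varepsilon<\rho/2$. In step (c) of round $j$, return to $z_j$ instead of $z_{j+1}$. Then apply $u^*$ again, which reproduces $x^j$ until time $t^*-\delta$. On $[t^*-\delta,t^*]$, apply the admissible input
$$u=u^*(t)-\frac{\alpha\,d}{\max\{\|d\|,\varepsilon\}}\textrm{,}\qquad\textrm{where}\quad d=x-x^j(t)+\frac{t-t^*+\delta}{\delta}\,w_j\textrm{.}$$
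Initially $d=0$. Whenever $\varepsilon\leq\|d\|\leq\rho/2$, we have $\|x-x^j(t)\|\leq\rho$, and so
$$\frac{d}{dt}\|d\|\leq L\rho+\frac\rho\delta-\alpha(\sigma_n-L_G\|x\|)<0\textrm{.}$$
Hence $\|d\|\leq\varepsilon$ throughout. At time $t^*$ we have $d=x-y$. Thus $T_\varepsilon(y)\leq(j+1)T$, where $j$ does not depend on $\varepsilon$.
\end{proof}

Beyond distance $\sigma_n/L_G$, the weakest actuator may stop working, which rules out the final correction used in (ii). The next result shows that no other strategy can replace it.

\begin{theorem}
\label{lower}
Let Assumption~\ref{ass} hold, and let $L_G\|y\|>\sigma_n$. There is a constant $C>0$, depending on $y$ and the data, such that $T_\varepsilon(y)\geq C\log(1/\varepsilon)$ for all sufficiently small $\varepsilon$. Moreover, for every controller there is a consistent system whose closed-loop trajectory never reaches $y$.
\end{theorem}
\begin{proof}
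Choose $k<L_G$ with $k\|y\|>\sigma_n$, and let
$$G^0(x)=\diag\left(\sigma_1,\ldots,\sigma_{n-1},(\sigma_n-k\|x\|)_+\right)\textrm{.}$$
All systems in this proof have $\hat f=0$. If $n=1$, the system with input matrix $G^0$ never leaves $\BB^1(0;\sigma_n/k)$, and we are done. We thus assume $n\geq2$.

\textit{A family of systems.} Let $Z_s=\{x~|~\|x'-y'\|\leq s\rho\textrm{, }|x_n-y_n|\leq s\rho\}$, where $\rho>0$ is so small that $k\|x\|>\sigma_n$ on $Z_2$. Let $\chi:\RR^n\to[0,1]$ be a smooth function of $x'$ alone that equals $1$ for $x'$ near $y'$ and vanishes for $\|x'-y'\|\geq\rho$. For $0<\delta\leq1/2$, a \textit{profile} is a $\delta$-Lipschitz function $g:\RR\to\RR$ that vanishes outside $(y_n-\rho,y_n+\rho)$. Let $\zeta_g(x)$ be the unique solution $\zeta$ of
$$x_n=\zeta+\chi(x)g(\zeta)\textrm{,}$$
and define
$$G^g(x)=G^0(x)+g(\zeta_g(x))\,e_n\left(\Sigma\nabla\chi(x)\right)^T\textrm{.}$$
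The functions $\zeta_g$ are uniformly Lipschitz, and $|g|\leq\delta\rho$. The added term thus has Lipschitz constant $O(\delta)$, uniformly in $g$. Outside the interior of $Z_1$, we have $\zeta_g(x)=x_n$ and the added term vanishes. We fix $\delta$ so small that $(0,G^g)\in\cD_{con}$ for every profile $g$.

While a trajectory stays in $Z_2$, its last coordinate satisfies $\dot x_n=g(\zeta_g(x))\frac{d}{dt}\chi(x)$. For each constant $\zeta$, the function $\zeta+\chi(x(t))g(\zeta)$ solves this equation. By uniqueness, $\zeta_g$ is constant along the trajectory in $Z_2$.

\textit{Visits.} Fix a controller. A \textit{visit} begins when the closed-loop trajectory enters $Z_1$ and ends when it next meets the boundary of $Z_2$. Speeds in $Z_2$ are uniformly bounded, so each visit lasts at least some $t_0>0$ that does not depend on the controller or on $g$. The \textit{label} of a visit is the constant value of $\zeta_g$ during it. It equals the value of $x_n$ at the start of the visit.

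Suppose that a profile $\tilde g$ agrees with $g$ at the first $j$ labels of the trajectory generated by $g$. Then $\zeta_{\tilde g}=\zeta_g$ and $G^{\tilde g}=G^g$ along that trajectory until visit $j+1$ begins, or forever if it never begins. By causality and uniqueness of the closed loop, the two profiles generate the same trajectory until then. In particular, they have the same first $j+1$ labels.

\textit{Choice of the profile.} Let $\rho_j=\rho(\delta/2)^j$. We construct profiles $g_j$ and nested intervals $I_j=(c_j-\rho_j,c_j+\rho_j)$ with two properties: $g_j=y_n-c_j$ on $I_j$, and none of the first $j$ labels generated by $g_j$ lies in $I_j$. We start with $g_0=0$ and $c_0=y_n$.

Given $g_j$, let $b$ be the $\delta$-Lipschitz trapezoidal function that vanishes outside $I_j$ and equals $\rho_{j+1}$ on the middle half of $I_j$. Since $g_j$ is constant on $I_j$, both $g_j+b$ and $g_j-b$ are profiles. Both generate the same first $j+1$ labels as $g_j$. The two open intervals of radius $\rho_{j+1}$ centered at $c_j\mp\rho_{j+1}$ are disjoint and lie in the middle half of $I_j$. At least one of them does not contain label $j+1$, if that label exists. We take it as $I_{j+1}$ and set $g_{j+1}=g_j\pm b$ with the corresponding sign. Both properties are preserved.

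\textit{Conclusion.} Let $\varepsilon$ be so small that $\BB^n(y;\varepsilon)\subseteq Z_1$ and $\chi=1$ on $\BB^n(y;\varepsilon)$. The trajectory generated by $g_j$ can be in this ball only during a visit whose label $\zeta$ satisfies $|\zeta+g_j(\zeta)-y_n|\leq\varepsilon$. Since $c_j+g_j(c_j)=y_n$ and $\delta\leq1/2$, this implies $|\zeta-c_j|\leq2\varepsilon$. If $2\varepsilon<\rho_j$, the first $j$ visits must therefore be completed beforehand. Thus $T_\varepsilon(y)\geq jt_0$ whenever $2\varepsilon<\rho(\delta/2)^j$, which proves the first claim.

Finally, the profiles $g_j$ converge uniformly to a profile $g_\infty$ that agrees with $g_j$ outside $I_j$. The centers $c_j$ converge to a point $c_\infty$ that lies in every $I_j$, and $c_\infty$ is the unique solution of $\zeta+g_\infty(\zeta)=y_n$. For every $j$, the first $j$ labels generated by $g_\infty$ are those generated by $g_j$, so none equals $c_\infty$. The trajectory generated by $g_\infty$ thus never reaches $y$.
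\end{proof}

\section{Examples}
\label{exa}

\subsection{Unequal Actuators}

Let $a=0$, $B=\diag(400,1)$, $L_f=L_G=1/2$, and $T=1$. Then $\cE(T)=\cE_\infty$ has semi-axes $20$ and $1$. Consider the targets $y=(s,0)$, $s>0$.

By Proposition~\ref{gv}, guaranteed velocities cannot certify any target with $s>1$, however long the horizon. By Theorem~\ref{ell}, every target with $s\leq20(1-e^{-1})\approx12.6$ is in $R^\cG(1)$, and no target with $s>40$ is.

Theorem~\ref{upper} provides a controller for each $s<5$. For $s<2$, any accuracy can be achieved in a time that does not depend on the accuracy. For $2<s<5$, Theorems~\ref{upper} and~\ref{lower} show that $T_\varepsilon(y)$ is of order $\log(1/\varepsilon)$. In particular, every consistent system can reach $(3,0)$ within one unit of time, but no controller reaches it for all consistent systems, even with unlimited time.

\subsection{An Aircraft Without Speed Control}

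Let $n=2$, $m=1$, $a=e_1$, $B=e_2$, and $L_f>0$. These data describe an aircraft that moves forward at a speed it cannot regulate and can only steer sideways. Here $\sigma_n=0$, so there is no guaranteed velocity at any state other than the origin. Its GRS nonetheless has nonempty interior, by the following criterion.

\begin{proposition}
Let $L_f>0$ and $T>0$. If the matrix $[a\ \,B]$ has rank $n$, then $R^\cG(T)$ has nonempty interior. Otherwise, $R^\cG(T)=\{0\}$.
\end{proposition}
\begin{proof}
If the rank is $n$, the convex hull of $\{0\}\cup(a+B\cU)$ contains a ball $\BB^n(w;r)$ with $r>0$. Function $h$ is Lipschitz with constant $M=\|a\|+\|B\|$. Choose $t\in(0,T]$ with $M(e^{Lt}-1)\leq r/2$. An $L$-costate on $[0,t]$ with $\|p(t)\|=1$ stays within $e^{Lt}-1$ of $p(t)$, so
$$\int_0^th(p(s))\,ds\geq t\left(h(p(t))-r/2\right)\geq t\left(p(t)^Tw+r/2\right)\textrm{.}$$
Hence $\BB^n(tw;tr/2)\subseteq K_L(t)\subseteq R^\cG(T)$.

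Otherwise, let $d$ be a unit vector with $d^Ta=0$ and $d^TB=0$. The system of Lemma~\ref{barrier} satisfies $d^T\dot x=-L_f\|x\|$, so every $y\neq0$ that it reaches has $d^Ty<0$. The same argument with $-d$ gives $d^Ty>0$. No $y\neq0$ is reachable by both systems.
\end{proof}

\section{Conclusions and Future Work}
\label{conc}

When $L_f>0$, the set of states guaranteed to be reachable within a given time agrees with the convex set $K_L(T)$ up to the factor $\sqrt2(1+L_G/L_f)$. For fully actuated systems with zero initial drift, it agrees with an explicit ellipsoid up to the factor $2$. In the latter case, a fixed fraction of the GRS can be approached online, and the radius $\sigma_n/L_G$ separates bounded from logarithmic arrival times within that fraction.

Three gaps remain. First, we have no absolute factor when the initial drift is nonzero and $L_G$ is much larger than $L_f$. In that regime a system can avoid most of the uncertainty by using small inputs, and Remark~\ref{ratio} shows that a set other than $K_L(T)$ is needed. Second, for arrival exactly at time $T$ with $0\notin a+B\cU$, our overapproximation covers only $L_fT\leq\pi/2$. Third, the controller of Section~\ref{online} relies on returning to the neighborhood of the initial state. An aircraft in a strong wind may have only one attempt, and it is open how much of the GRS a causal controller can then attain.

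\end{document}
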